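# When Is All Subsets Selection of a Normal Linear Regression Model Exactly Bayes?

Claude

*Autonomous unpublished manuscript*

Consider a full rank normal linear regression model with an intercept and known variance. Let a subset of the predictors be selected and fitted by least squares, and let the loss be the average squared error at the design points plus a fixed positive cost for each predictor used. Stone (1981) proved that the rule which minimizes the empirical version of this loss is admissible and very nearly Bayes. Here the rule is shown to be Bayes for a proper prior if and only if the predictors split into mutually uncorrelated groups of at most four members such that, after changes of sign, the correlations within each group are equal and positive.

*AMS subject classifications.* Primary 62J05; secondary 62C10, 62C15.

*Key words and phrases.* Proper Bayes rule, all subsets regression, complexity cost, equicorrelation, Neumann condition.

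## 1. General discussion and statement of results

Let $Y_1,\dots,Y_n$ be independent normal random variables with known variance $\sigma^2>0$ and means
$$m_i=b_0+b_1x_{i1}+\cdots+b_px_{ip}.$$
The design matrix is fixed and has rank $p+1$. For $S\subset\{1,\dots,p\}$ let $\bar m_{S1},\dots,\bar m_{Sn}$ be the least squares fitted values based on the intercept and the predictors in $S$. Given $c>0$, the loss from selecting $S$ is
$$\frac1n\sum_{i=1}^n(\bar m_{Si}-m_i)^2+c|S|. \tag{1.1}$$
A *selection rule* is a possibly randomized choice of $S$ based on the data. It will be called *Bayes* if it minimizes the average risk, among all selection rules, for some prior **probability** distribution on $(b_0,\dots,b_p)$.

Let $\bar S$ be the rule which minimizes $n^{-1}\sum_i(Y_i-\bar m_{Si})^2+c|S|$. The choice $c=2\sigma^2/n$ gives Mallows' $C_p$ and AIC, and $c=\sigma^2(\log n)/n$ gives BIC.

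Losses like (1.1) go back to Lindley (1968). Stone (1981) observed that $\bar S$ is generalized Bayes for Lebesgue measure, and proved it admissible. He did so by finding proper priors, uniform on polyhedra with diameter of order $R$, for which its excess Bayes risk is $o(e^{-\delta R^2})$. So small an excess suggests that a slight adjustment of the prior might remove it altogether. This paper determines when that can be done.

Normal priors just fail to settle the matter. Under the $g$-prior of Zellner (1986) with $g>1$, the Bayes rule for (1.1) is the penalized least squares rule with penalty $c(g+1)/(g-1)$ per predictor. Thus every penalty larger than the cost gives a Bayes rule in every design, and $\bar S$ is the endpoint of this family.

Several related problems have been studied. Kempthorne (1984) proved that all selection rules are admissible when there is no cost. Meeden and Arnold (1979) and Kempthorne (1987) treated complexity costs when the estimate is not restricted to a least squares fit. Butler (1981) obtained Bayes properties of residual error criteria for subsets of a fixed size. George and Foster (2000) represented penalized least squares rules as selectors of the model of highest posterior probability, which makes them Bayes for zero–one loss. None of these results decides whether $\bar S$ is Bayes for (1.1), and I know of no earlier treatment of the question.

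Call a group of predictors *equicorrelated* if, after the signs of some of them are changed, all their pairwise sample correlations equal the same positive number. A single predictor qualifies, and so does any correlated pair.

**THEOREM 1.** *The rule $\bar S$ is Bayes for the loss (1.1) if and only if the predictors can be partitioned into groups such that*

(i) *predictors in different groups are uncorrelated;*

(ii) *each group is equicorrelated;*

(iii) *no group has more than four members.*

*When these conditions hold, the prior can be chosen to have a smooth positive density and to have $\bar S$ as its almost everywhere unique Bayes rule.*

The conditions involve only the correlations. They are therefore the same for AIC and BIC, each judged at its own cost.

**EXAMPLE 1.** (General designs). If $p\le2$, then $\bar S$ is always Bayes. If $p\ge3$, the correlation matrices for which it is Bayes form a set of Lebesgue measure zero. For all other designs the words "very nearly" cannot be removed from Stone's conclusion.

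**EXAMPLE 2.** (Constant correlation). Suppose all the correlations equal $r$. For $p=3$ or $4$, $\bar S$ is Bayes if and only if $r\ge0$. For $p\ge5$ it is Bayes if and only if $r=0$.

The explanation is geometric. If $\bar S$ is Bayes, the marginal density of the least squares estimate has zero normal derivative on every boundary between two selection regions. By analyticity this Neumann condition extends along the whole quadric surface containing the boundary. Where several such surfaces meet, commutators of the least squares projections yield further conditions. Unless (i)–(iii) hold, these force the density to be constant along a line, which is impossible for a proper prior.

For the converse, a density satisfying all the Neumann conditions is constructed. Stone's polyhedra give an approximate solution, which is made exact by means of differential operators whose entire range satisfies the conditions. Polynomials satisfying Neumann conditions on the mirrors of a reflection group are the quasi-invariants of Chalykh and Veselov (1990). The idea of studying such spaces through differential operators appears in Cannings and Holland (1994) and in Berest, Etingof and Ginzburg (2003), though no result of these papers is needed here.

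Section 2 gives a canonical form of Theorem 1. Necessity is proven in Section 3 and sufficiency in Sections 4 and 5.

## 2. Canonical form

Let $x_1,\dots,x_p$ be a basis of unit vectors in $\mathbb R^p$, with correlations $r_{ij}=x_i\cdot x_j$. Let $V_S$ be the span of $\{x_i:i\in S\}$ and $P_S$ the orthogonal projection onto it. Let $Z$ be normal with mean $v\in\mathbb R^p$ and independent coordinates of variance $\sigma_0^2$. The loss is $|P_SZ-v|^2+|S|$. Set
$$Q_S(z)=|P_Sz|^2,\qquad G_S(z)=Q_S(z)-|S|.$$
The rule $\bar S$ maximizes $G_S(Z)$. The numbers $G_S(z)$ are distinct for almost every $z$.

**THEOREM 1′.** *In this problem $\bar S$ is Bayes if and only if $x_1,\dots,x_p$ can be partitioned so that* (i)–(iii) *hold. It is then the almost everywhere unique Bayes rule for a prior with a smooth positive density.*

To deduce Theorem 1, identify the span of the centered predictor columns isometrically with $\mathbb R^p$, and let the $x_i$ be these columns scaled to unit length. Let $Z$ be $(nc)^{-1/2}$ times the projection of $(Y_1,\dots,Y_n)$ on this span. Then $\sigma_0^2=\sigma^2/(nc)$, and (1.1) is $c$ times the canonical loss plus $(\bar Y-E\bar Y)^2$. If $\bar S$ is Bayes in the original problem, it is Bayes among rules based on $Z$ for the induced prior on $v$. Conversely, extend a prior on $v$ by giving $E\bar Y$ an independent normal prior. The posterior distribution of $v$ then depends only on $Z$.

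Given a prior probability distribution on $v$, let $f$ be the marginal density of $Z$. It is positive and real analytic, and it tends to zero at infinity. In particular, *$f$ is not constant on any line.* The posterior mean is $z+\sigma_0^2\nabla f/f$. Hence a rule is Bayes if and only if, for almost every $z$, it maximizes
$$H_S(z)=G_S(z)+2\sigma_0^2\,P_Sz\cdot\nabla f(z)/f(z). \tag{2.1}$$

For a set $I$ of indices and $i\notin I$, let $x_{i|I}$ be $x_i-P_Ix_i$ scaled to unit length. These vectors form a basis of $V_I^\perp$, called the *residual design given $I$*. For $S$ disjoint from $I$, the projection in this design corresponding to $S$ is $P_{I\cup S}-P_I$.

For a symmetric matrix $A$ write $X_A=Az\cdot\nabla$. For a nonzero orthogonal projection $P$ write
$$q_P(z)=|Pz|^2-\operatorname{rank}P.$$
Sufficiency in Theorem 1′ rests on the next result.

**THEOREM 2.** *Let $p\le4$, let $\mathcal P$ be a finite set of nonzero orthogonal projections of $\mathbb R^p$, and let $\epsilon>0$. There is a prior with a smooth positive probability density for which*
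$$|\nabla f|\le\epsilon f,\qquad \|\nabla^2f\|\le\epsilon f,\qquad |X_Pf|\le\epsilon|q_P|f\quad(P\in\mathcal P) \tag{2.2}$$
*throughout $\mathbb R^p$.*

The last argument of Section 3 shows that Theorem 2 is false for $p=5$.

## 3. Proof of necessity in Theorem 1′

Suppose that $\bar S$ is Bayes, with marginal density $f$. Call $S$ and $T$ *adjacent at $z$* if $(P_S-P_T)z\ne0$ and $G_S(z)=G_T(z)>G_U(z)$ for every other $U$. Two lemmas are needed.

**LEMMA 1.** *Let $S$ and $T$ be adjacent at $z_0$ in the residual design given $I$. Let $\mathcal H\subset V_I^\perp$ be a connected real analytic hypersurface which coincides near $z_0$ with the set where these two models tie. Then $f$ has zero normal derivative on $\mathcal H+V_I$. In particular, this is so on*

(a) *each hyperplane $x_{i|I}\cdot z=1$;*

(b) *the hyperplane $(x_{i|I}-x_{j|I})\cdot z=0$, if $I$ consists of all indices except $i,j$ and $x_{i|I}\cdot x_{j|I}>0$.*

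PROOF. For large $t$, the sets $I\cup S$ and $I\cup T$ are adjacent at $z_0+t\sum_{i\in I}x_i$, because the distance from this point to any model omitting a member of $I$ tends to infinity. Near the point, $\bar S$ selects one of the two sets on each side of $\mathcal H+V_I$. By continuity $H_{I\cup S}=H_{I\cup T}$ on that part of the hypersurface. By (2.1) the normal derivative of $f$ vanishes there, and analyticity extends this to all of $\mathcal H+V_I$.

For (a), note that $\emptyset$ and $\{i\}$ are adjacent at $x_{i|I}$. For (b), let $\rho=x_{i|I}\cdot x_{j|I}$, and let $z_0$ have inner product $t$ with both vectors. In the residual design $Q_i=Q_j=t^2$ and $Q_{ij}=2t^2/(1+\rho)$. So $\{i\}$ and $\{j\}$ are adjacent at $z_0$ when $t$ slightly exceeds 1. ∎

**LEMMA 2.** *Consider a design of three predictors which is not equicorrelated and in which no predictor is uncorrelated with both others. After relabeling and changing signs, $r_{12}>0$, $r_{13}>r_{12}r_{23}$, and $\{1\}$ and $\{2,3\}$ are adjacent at some point.*

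PROOF. If $r_{12}r_{13}r_{23}\le0$, it can be arranged that $r_{12},r_{13}>0\ge r_{23}$. Otherwise all three correlations can be made positive, and their minimum is attained once or twice. Thus it suffices to treat the cases
$$\text{(A)}\quad r_{12},r_{13}>\max(r_{23},0),\qquad\qquad\text{(B)}\quad 0<r_{12}=r_{13}<r_{23}.$$
The two asserted inequalities hold in both.

For adjacency it is enough to find $z$ such that
$$Q_1>\max(Q_2,Q_3,Q_{23}/2), \tag{3.1}$$
$$Q_{23}>\max(Q_{12},Q_{13}),\qquad 2Q_{23}>Q_1+Q_{123}, \tag{3.2}$$
since $z$ can then be rescaled to make $Q_{23}-Q_1=1$. Choose coordinates with
$$x_1=(\alpha,\beta,\gamma),\quad x_2=(\kappa,\eta,0),\quad x_3=(\kappa,-\eta,0),\qquad \gamma,\kappa,\eta>0.$$
If $x_1\cdot z>0$, increasing the last coordinate of $z$ increases $Q_1$ and leaves the right side of (3.1) unchanged. For such $z$, equality may therefore be allowed in (3.1).

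*Case* (A). Let $k=\max(\kappa,2^{-1/2})$ and $z=(1,0,t)$. Then $Q_2=Q_3=\kappa^2$, $Q_{23}=1$ and $Q_{123}=1+t^2$. If $\alpha>k$, then $t=0$ works. Otherwise set $d=k-\alpha\ge0$ and $t=d/\gamma$, so that $x_1\cdot z=k$. It remains to check that $Q_{12},Q_{13}<1$ and $d^2<(1-k^2)\gamma^2$.

Suppose $\kappa\ge\eta$, so that $k=\kappa$. Then $Q_{1j}=(1+r_{23})/(1+r_{1j})<1$ for $j=2,3$. Condition (A) reads $|\beta|\eta<\eta^2-d\kappa$. Consequently
$$\eta^2\gamma^2>\eta^2(\eta^2+2\kappa d-d^2)-(\eta^2-d\kappa)^2=4\kappa\eta^2d-d^2\ge(4\kappa^2-1)d^2\ge d^2.$$

Suppose $\kappa<\eta$, so that $k^2=1/2$. Condition (A) reads $|\beta|\eta<\alpha\kappa$. Hence $|\beta|<\alpha\le k$ and $\gamma^2/2>k^2-\alpha^2\ge d^2$. Also $0<r_{1j}<2k\kappa$, so
$$(1-r_{1j}^2)(1-Q_{1j})=\tfrac12-\kappa^2+r_{1j}(2k\kappa-r_{1j})>0.$$

*Case* (B). Here $\beta=0$ and $0<r<s$, where $r=\alpha\kappa$ and $s=\kappa^2-\eta^2$. Put $e=\kappa-\eta>0$ and $z=(e,\kappa+\eta,t)$ with $t=(1-\alpha e)/\gamma$. Then
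$$x_1\cdot z=x_2\cdot z=1,\qquad y:=x_3\cdot z=s-\sqrt{1-s^2}\in(-1,1),\qquad Q_{23}=2.$$
Now $Q_{12}=2/(1+r)<2$. Since $r-\sqrt{1-r^2}<y<r+\sqrt{1-r^2}$, also $Q_{13}=1+(y-r)^2/(1-r^2)<2$. The last inequality of (3.2) is $t^2<1$, or equivalently $\alpha(1-\kappa\eta)<e$. It holds because $\alpha<e(\kappa+\eta)/\kappa$ and $(\kappa+\eta)(1-\kappa\eta)=\kappa^3+\eta^3<\kappa$. ∎

The Neumann conditions will be combined as follows. Let $A$ and $B$ be symmetric matrices, and set $g_A=z\cdot Az-a$ and $g_B=z\cdot Bz-b$. Consider a common zero at which both gradients are nonzero, and suppose that $f$ has zero normal derivative on both zero sets nearby. Then locally $X_Af=h_Ag_A$ and $X_Bf=h_Bg_B$ with smooth $h_A,h_B$. Computing $(X_AX_B-X_BX_A)f$ in two ways gives, at that point,
$$(BA-AB)z\cdot\nabla f=2(h_B-h_A)\,Az\cdot Bz. \tag{3.3}$$

*Verification of* (i) *and* (ii). Let $\Omega$ be the inverse of the correlation matrix, and join distinct $i,j$ if $\Omega_{ij}\ne0$. Take the groups to be the components of this graph. Then (i) holds.

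Consider three indices forming a connected subgraph, say $1,2,3$, and let $I$ consist of the others. The Gram matrix of their residuals is the inverse of the corresponding $3\times3$ block of $\Omega$. Hence no member of this residual design is uncorrelated with both others. Suppose that the residual design is not equicorrelated. Suppress $I$ from the notation and label the design as in Lemma 2. Set
$$\tau=x_{2|1},\qquad u=x_{3|2}-x_{1|2},\qquad w=x_{3|2}+x_{1|2},$$
$$A=P_{12}-P_1=\tau\tau^{\mathsf T},\qquad B=P_{23}-P_{12}=\tfrac12(uw^{\mathsf T}+wu^{\mathsf T}),$$
and take $a=1$, $b=0$. The vectors $\tau,u,w$ form a basis of $V_I^\perp$. From $\tau=(1-r_{12}^2)^{1/2}x_2-r_{12}x_{1|2}$ it follows that
$$\tau\cdot u=r_{12}(1-x_{1|2}\cdot x_{3|2})\ne0.$$

By Lemma 1(a) and (b), $f$ has zero normal derivative on the hyperplanes $\tau\cdot z=1$ and $u\cdot z=0$. On $V_I^\perp$ the matrix $A+B=P_{23}-P_1$ has eigenvalues $1,\gamma,-\gamma$, so $g_A+g_B=0$ defines a hyperboloid of one sheet. By Lemmas 1 and 2 the normal derivative vanishes on this surface as well.

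All three surfaces contain the line
$$\Gamma=\{z\in V_I^\perp:\tau\cdot z=1,\ u\cdot z=0\}.$$
At every point of $\Gamma$ except the one where $w\cdot z=0$, the vectors $Az=\tau$ and $Bz=\frac12(w\cdot z)u$ are independent. Near such a point,
$$h_Ag_A+h_Bg_B=X_{A+B}f=h(g_A+g_B)$$
for some smooth $h$. Taking gradients shows that $h_A=h=h_B$ at the point, so the left side of (3.3) vanishes.

Now $\tau\cdot\nabla f=u\cdot\nabla f=0$, the vector $ABz$ is a multiple of $\tau$, and
$$2BAz=(w\cdot\tau)u+(u\cdot\tau)w.$$
Thus $w\cdot\nabla f=0$ too. This makes $f$ constant on $\Gamma$, a contradiction.

Every connected triple therefore has an equicorrelated residual design. Rescale $\Omega$ to have unit diagonal. The three entries belonging to a connected triple then have equal absolute values and a negative product. It follows that each component is a complete graph whose entries have a common absolute value. Change signs so that the entries joining one fixed vertex to the rest of its component are negative. All off-diagonal entries of that block are then equal and negative, and inverting the block gives (ii).

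*Verification of* (iii). Suppose that $x_1,\dots,x_5$ lie in one group, whose signs have been chosen to give common correlation $r>0$. Let $z_0$ be a multiple of $x_3-x_4$ with $|z_0|^2=2$. At this point $Q_3=Q_4=1-r$, and $Q_j=0$ for every other single index $j$. The only model of size two containing $z_0$ is $V_{34}$. Hence $\emptyset$ and $\{3,4\}$ are adjacent at $z_0$, and $f$ has zero normal derivative on the cylinder $|Pz|^2=2$, where $P=P_{34}$.

Set $\tau_1=x_1$, $\tau_2=x_{2|3}$ and $W=V_{1234}$. Then $\tau_1\cdot\tau_2\ne0$. Since $Px_1=Px_2=r(x_3+x_4)/(1+r)$, the vectors $P\tau_1$ and $P\tau_2$ span $V_{34}$. Consider the ellipse
$$\Gamma=\{z\in W:\tau_1\cdot z=\tau_2\cdot z=1,\ |Pz|^2=2\}.$$
At each point of $\Gamma+W^\perp$, Lemma 1 shows that $\nabla f$ is orthogonal to $\tau_1$, $\tau_2$ and $Pz$.

Let $A_i=\tau_i\tau_i^{\mathsf T}$. Applied to $A_1,A_2$, equation (3.3) gives $h_{A_1}=h_{A_2}$. Applied to $A_i,P$, it then gives
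$$P\tau_i\cdot\nabla f=\theta\,P\tau_i\cdot Pz,\qquad i=1,2,$$
with the same $\theta$ for both values of $i$. Thus $P\nabla f=\theta Pz$, and $\theta=0$ because $Pz\cdot\nabla f=0$. Consequently $\nabla f\perp W$ throughout $\Gamma+W^\perp$.

With $e=x_{5|1234}$, it follows that $f(z+te)=g(t)$ does not depend on $z\in\Gamma$. Lemma 1(a) for $x_5$ now gives
$$g'(t)=0\quad\text{whenever}\quad t=\frac{1-x_5\cdot z}{x_5\cdot e},\quad z\in\Gamma.$$
The projection of $x_5$ on $W$ is a nonzero multiple of $x_1+\cdots+x_4$, which is not in the span of $\tau_1,\tau_2$. So these values of $t$ fill an interval. By analyticity $g$ is constant, which is again a contradiction. Necessity is proven.

## 4. Proof of sufficiency in Theorem 1′

Assume Theorem 2 for the present. Under a prior which makes the groups independent, both $G_S$ and $H_S$ are sums over the groups. It therefore suffices to treat $p\le4$ predictors with common correlation $r>0$. (If $p=1$, take any $r\in(0,1)$.)

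Apply Theorem 2 with
$$\mathcal P=\{P_T-P_S:S\subsetneq T\},\qquad \epsilon<1,\qquad \sigma_0^2\epsilon(2+6/r)<1.$$
Permutations of $x_1,\dots,x_p$ act as orthogonal transformations which preserve $\mathcal P$. Averaging the prior over them preserves (2.2), so $f$ may be assumed invariant under them.

Fix $z$ at which the $G_S$ are distinct. Call $S$ *stable* if $G_S>G_T$ whenever $T$ is a proper subset or proper superset of $S$, or arises from $S$ by exchanging one member. The maximizer of $G$ is stable. It will be shown that every maximizer of $H$ is stable and that there is only one stable set. By (2.1), this proves sufficiency together with the uniqueness assertion.

Let $S$ maximize $H$. If $S$ and $T$ are nested, (2.1) and (2.2) show that $H_S-H_T$ has the sign of $G_S-G_T$. So $S$ passes the nested comparisons.

Now let $S=I\cup\{i\}$ and $T=I\cup\{j\}$ differ by an exchange. Put $u=x_{i|I}-x_{j|I}$ and $w=x_{i|I}+x_{j|I}$. Then $G_S-G_T=(u\cdot z)(w\cdot z)$ and
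$$H_S-H_T=G_S-G_T+\sigma_0^2\{(w\cdot z)\,u+(u\cdot z)\,w\}\cdot\nabla\log f. \tag{4.1}$$
The transposition of $i$ and $j$ is the reflection in $u^\perp$, and $\|\nabla^2\log f\|\le2\epsilon$. Hence $|u\cdot\nabla\log f|\le2\epsilon|u\cdot z|$.

The residual design given $I$ has common correlation $\rho=r/(1+|I|r)\ge r/3$. Set $a=x_{i|I}\cdot z$ and $b=x_{j|I}\cdot z$. The inequalities $G_S>G_I$ and $G_S>G_{S\cup T}$ say that $a^2>1$ and $(b-\rho a)^2<1-\rho^2$. Therefore
$$|w\cdot z|=|a+b|\ge(1+\rho)|a|-|b-\rho a|>\rho.$$
The last term of (4.1) is thus at most $\sigma_0^2\epsilon(2+6/r)|G_S-G_T|$ in absolute value. So $G_S>G_T$, and $S$ is stable.

Suppose next that $S$ and $T$ are distinct stable sets. They cannot be nested. By passing to the residual design given $S\cap T$, they may be assumed disjoint and nonempty. Let $\rho>0$ be the common correlation, and set
$$y_i=x_i\cdot z,\qquad \nu=\frac{1-\rho}{\rho},\qquad \mu_I=\frac{\sum_{i\in I}y_i}{\nu+|I|}.$$
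Then
$$(1-\rho)Q_I=\sum_{i\in I}y_i^2-\frac{(\sum_{i\in I}y_i)^2}{\nu+|I|}, \tag{4.2}$$
and $x_{i|I}\cdot z$ is $y_i-\mu_I$ times a positive factor not depending on $i$. Stability under exchanges gives, for $i\in S$ and $j\in T$,
$$|y_j-\mu_{S\setminus i}|<|y_i-\mu_{S\setminus i}|,\qquad |y_i-\mu_{T\setminus j}|<|y_j-\mu_{T\setminus j}|.$$
By the first inequality, $y_i-y_j$ is nonzero and has the sign of $y_i-\mu_{S\setminus i}$, whatever $j$ is. By the second, its sign does not depend on $i$ either. Say it is positive.

Choose $i\in S$ with the smallest $y_i$. The number $\mu_{S\setminus i}$ is less than $y_i$, yet it is a weighted average of zero and numbers no less than $y_i$. Hence $y_i>0$. Similarly $y_j<0$ for all $j\in T$. The sums over $S$ and $T$ thus have opposite signs, and (4.2) yields
$$G_{S\cup T}+G_\emptyset\ge G_S+G_T.$$
This contradicts $G_S>G_\emptyset$ and $G_T>G_{S\cup T}$.

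## 5. Proof of Theorem 2

Unless otherwise stated, an *operator* is a linear differential operator with polynomial coefficients, written on the left. Its coefficients belong to an ideal if and only if it maps every polynomial into that ideal. This is seen by applying it to monomials of increasing degree.

A smooth function $F$ is *Neumann* for $\mathcal P$ if $X_PF=0$ wherever $q_P=0$, for each $P\in\mathcal P$. For a polynomial this means that $q_P$ divides $X_PF$. An operator $E$ is *Neumann* if for each $P\in\mathcal P$ there is an operator $E_P$ with $X_PE=q_PE_P$. This property is preserved under composition on the right with any operator, and under multiplication on the left by a Neumann polynomial.

The proof uses three lemmas. The first is the source of the restriction on $p$.

**LEMMA 3.** *For any finite set $\mathcal P$ of nonzero orthogonal projections of $\mathbb R^d$, $d\le3$, there is a real Neumann operator $E$ with $E1=1$.*

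PROOF. Complex coefficients may be used, since the real part can be taken at the end. It may also be assumed that $d=3$. For smaller $d$, add variables, apply the operator to functions independent of them, and then set them equal to zero.

The $q_P$ are pairwise coprime. Their zero sets in $\mathbb C^3$ are pairs of planes $(\tau\cdot z)^2=1$, cylinders $z\cdot z-(e\cdot z)^2=2$, or the sphere $z\cdot z=3$, where $\tau$ and $e$ are real unit vectors. Let $\Gamma$ range over the finitely many irreducible curves in which two of these surfaces meet. Write $\mathfrak p_\Gamma$ for the ideal of $\Gamma$, $\mathcal O_\Gamma$ for the localization of the polynomial ring at $\mathfrak p_\Gamma$, and $\mathfrak m_\Gamma$ for its maximal ideal. Set
$$\Pi_P=\prod_{P'\ne P}q_{P'},\qquad J_P=(q_P,\Pi_P^2).$$
The zero set of $J_P$ is a union of curves $\Gamma$. So there is an $N\ge1$ such that $\mathfrak m_\Gamma^N\subset J_P\mathcal O_\Gamma$ for all $\Gamma$ and $P$.

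*Step 1. For each $\Gamma$ there is an $s\in\mathcal O_\Gamma$, nonconstant on $\Gamma$, such that*
$$X_Ps\in(q_P)+\mathfrak m_\Gamma^N,\qquad P\in\mathcal P. \tag{5.1}$$

Only surfaces containing $\Gamma$ matter, since the other $q_P$ are units. Two nonparallel planes meet in a line. A plane meets a cylinder in lines, a circle or a noncircular ellipse. The sphere meets the other surfaces in circles. Two cylinders with axes $e,e'$ meet in noncircular ellipses lying in the planes $(e\pm e')\cdot z=0$. Thus there are three cases.

If $\Gamma$ is a line, it has a real direction $e$, and $Pe=0$ for every surface containing it. Take $s=e\cdot z$.

If $\Gamma$ is a circle, it is $\{z_3=1,\ z\cdot z=3\}$ in suitable orthonormal coordinates. It can lie only on the sphere and on the plane pair and cylinder with that axis. Take $s=z_1/z_2$, which is annihilated by all three vector fields.

If $\Gamma$ is a noncircular ellipse, it lies on exactly two of the surfaces. Indeed, it is not on the sphere. If its plane misses the origin, it lies on at most one plane pair and one cylinder. If its plane contains the origin, it lies on no plane pair, and the axes of any two cylinders containing it are mirror images in that plane.

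Denote the two projections by $P_1,P_2$, their ranks by $k_1,k_2$, and the corresponding polynomials and vector fields by $q_i,X_i$. With $\gamma=P_1z\cdot P_2z$,
$$X_iq_i=2k_i+2q_i,\qquad X_1q_2=X_2q_1=2\gamma.$$
For a suitable sign of $\tau$ or $e'$, the restriction of $\gamma$ to $\Gamma$ is
$$1-(\tau\cdot e)(e\cdot z)\qquad\text{or}\qquad 2-(1-e\cdot e')(e\cdot z)^2.$$
It is nonconstant, because $\Gamma$ is an oblique section of the cylinder. Hence $\gamma$ and the Gram determinant $k_1k_2-\gamma^2$ are units of $\mathcal O_\Gamma$. In particular the surfaces are generically transversal along $\Gamma$, so $\mathfrak m_\Gamma=(q_1,q_2)$.

Start with a coordinate function $s$ which is nonconstant on $\Gamma$. Suppose (5.1) holds with exponent $j\ge0$, so that $X_1s\equiv a_1q_2^j$ modulo $q_1$ and $X_2s\equiv a_2q_1^j$ modulo $q_2$. Add $b_1q_1^{j+1}+b_2q_2^{j+1}$ to $s$. The exponent rises to $j+1$ provided that
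$$a_1+2k_1b_1+2\gamma b_2=a_2+2\gamma b_1+2k_2b_2=0\qquad(j=0),$$
$$a_1+2(j+1)\gamma b_2=a_2+2(j+1)\gamma b_1=0\qquad(j\ge1).$$
Both systems are solvable in $\mathcal O_\Gamma$. This proves (5.1).

*Step 2. Local operators.* Let $u_1,u_2$ generate $\mathfrak m_\Gamma$. The Jacobian of $(u_1,u_2,s)$ is a unit, so the partial derivatives in these coordinates have coefficients in $\mathcal O_\Gamma$. Set
$$U_\Gamma=\sum_{|\alpha|\le N}\frac{(-u)^\alpha}{\alpha!}\,\partial_u^\alpha.$$
For a polynomial $g$, the sum $\partial_{u_i}U_\Gamma g$ telescopes to an element of $\mathfrak m_\Gamma^N$. By the chain rule and (5.1),
$$X_PU_\Gamma g\in(q_P)+\mathfrak m_\Gamma^N\subset J_P\mathcal O_\Gamma. \tag{5.2}$$
Since $U_\Gamma1=1$, one can write $U_\Gamma=1-\sum_iA_{\Gamma i}\partial_i$, where $\partial_i=\partial/\partial z_i$ and the $A_{\Gamma i}$ have order less than $N$ and coefficients in $\mathcal O_\Gamma$.

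*Step 3. Patching.* Choose a polynomial $w_\Gamma\notin\mathfrak p_\Gamma$ which vanishes on all the other curves and clears the denominators of the $A_{\Gamma i}$. Put $L=2N+1$. The composition $A_{\Gamma i}w_\Gamma^L$ has polynomial coefficients divisible by $w_\Gamma^{N+1}$.

Let $\Sigma$ be a nonempty finite set containing each $\Gamma\cap\{w_\Gamma=0\}$. By the Nullstellensatz there is an $M$ such that every polynomial vanishing to order $M$ on $\Sigma$ lies in each ideal $\mathfrak p_\Gamma^L+(w_\Gamma^L)$. Choose polynomials $\theta_a$, $a\in\Sigma$, which sum to 1 and are such that $\theta_a$ vanishes to order $M+1$ on $\Sigma\setminus\{a\}$. Set
$$E_0=\sum_{a\in\Sigma}\theta_a\sum_{|\alpha|\le M}\frac{(a-z)^\alpha}{\alpha!}\,\partial^\alpha.$$
Then $E_01=1$, and by Taylor's formula $E_0g-g(a)$ vanishes to order $M+1$ at $a$. Consequently
$$\partial_iE_0=B_{\Gamma i}+w_\Gamma^LC_{\Gamma i},$$
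where $B_{\Gamma i}$ has coefficients in $\mathfrak p_\Gamma^L$. The left side has no term of order zero, so it can be arranged that $C_{\Gamma i}1=0$.

The operator
$$E_1=E_0-\sum_{\Gamma,i}A_{\Gamma i}w_\Gamma^LC_{\Gamma i}$$
has polynomial coefficients and satisfies $E_11=1$. Moreover,
$$E_1g-U_\Gamma E_0g=\sum_iA_{\Gamma i}B_{\Gamma i}g-\sum_{\Gamma'\ne\Gamma}\sum_iA_{\Gamma'i}w_{\Gamma'}^LC_{\Gamma'i}g\ \in\ \mathfrak m_\Gamma^{N+1}.$$
By (5.2), $X_PE_1g\in J_P\mathcal O_\Gamma$ for every $\Gamma$.

A proper ideal generated by two coprime polynomials has no embedded primes, by Macaulay's unmixedness theorem (Eisenbud (1995), Corollary 18.14). It follows that $X_PE_1g\in J_P$. Thus $X_PE_1=q_PB_P+\Pi_P^2C_P$ for operators $B_P,C_P$ with $C_P1=0$. Finally set
$$E=E_1-\sum_P\frac{q_P\Pi_P^2}{2\operatorname{rank}P}\,C_P.$$
Now $X_Pq_P\equiv2\operatorname{rank}P$ modulo $q_P$, and $q_P^2$ divides every summand with index $P'\ne P$. Hence $E$ is Neumann, and $E1=1$. ∎

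Write $z_V$ for the orthogonal projection of $z$ on a subspace $V$. The next lemma smooths the polyhedron of Stone (1981, Section 2).

**LEMMA 4.** *Given finitely many subspaces of a Euclidean space, there is a smooth function $\chi$ with $0\le\chi\le1$ which equals 1 near the origin, vanishes outside any prescribed ball about the origin, and satisfies $\chi(z)=\chi(z_V)$ within some fixed distance of each given subspace $V$.*

PROOF. By scaling, take the unit ball. Cover its boundary by finitely many caps $\{u_i\cdot z>t_i\}$, with $|u_i|=1$ and $0<t_i<1$, such that $u_i\cdot z<t_i$ on the closed unit ball of each given $V$ not containing $u_i$. The polyhedron $A=\{z:u_i\cdot z\le t_i\text{ for all }i\}$ lies in the unit ball and contains a neighborhood of the origin.

Suppose that $z$ is sufficiently close to $V$ and that one of $z,z_V$ lies in $A$. The constraints with $u_i\notin V$ then hold at both points, and the others take the same value at both. Thus $1_A(z)=1_A(z_V)$ within a fixed distance of $V$. Convolve $1_A$ with a smooth probability density of sufficiently small support. ∎

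Now let $p\le4$. Let $\mathcal L$ consist of $\{0\}$, $\mathbb R^p$ and all intersections of kernels of members of $\mathcal P$. Take $\chi$ from Lemma 4 for $\mathcal L$ and the unit ball, and set $\psi(z)=\chi(z/2)-\chi(z)$. Constants denoted by $C$ below do not depend on $R$.

**LEMMA 5.** *There are finitely many real Neumann operators $E_l$ such that, for all large $R$,*
$$\psi(z/R)=\sum_lE_lh_{l,R}(z),$$
*where the $h_{l,R}$ are real and smooth, vanish for $|z|>CR$, and satisfy $|\partial^\alpha h_{l,R}|\le C_\alpha R^{C-|\alpha|}$ for every $\alpha$.*

PROOF. Let $\mathcal T$ consist of the real smooth functions of compact support which, near each $V\in\mathcal L$, agree with a polynomial in $z-z_V$ whose coefficients are smooth functions of $z_V$. Let $\mathcal C$ consist of the families
$$F_R(z)=\sum_jR^j\phi_j(z/R),$$
the sum being over finitely many integers $j$, with $\phi_j\in\mathcal T$. Real operators map $\mathcal C$ into itself. Say that the family *vanishes near $V$* if every $\phi_j$ does.

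List $\mathcal L$ in order of nondecreasing dimension. The family $\psi(z/R)$ belongs to $\mathcal C$, is Neumann for large $R$, and vanishes near $\{0\}$. Suppose that $F_R\in\mathcal C$ is Neumann for large $R$ and vanishes near all predecessors of some $V\ne\{0\}$. Terms of the required form will be subtracted so that the remainder keeps these properties and also vanishes near $V$. When $V=\mathbb R^p$ has been treated, the remainder is zero.

Write $z'=z-z_V$ and $\mathcal P_V=\{P\in\mathcal P:V\subset\ker P\}$. For some $\delta>0$, $F_R$ is a polynomial of bounded degree in $z'$ on $|z'|<\delta R$. For large $R$ this ball in $V^\perp$ meets every component of each $\{q_P=0\}$, $P\in\mathcal P_V$. So for fixed $z_V$ the polynomial is Neumann for $\mathcal P_V$. Expanding it in a fixed basis $a_k$ of the Neumann polynomials of that degree or less gives
$$F_R(z)=\sum_ka_k(z')\,g_{k,R}(z_V),\qquad|z'|<\delta R.$$
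Each $g_{k,R}$ is a finite sum of terms $R^jg(z_V/R)$, with $g$ smooth and of compact support in $V$. These supports miss every $W\in\mathcal L$ which does not contain $V$, because $W\cap V$ precedes $V$.

Apply Lemma 4 in $V^\perp$ to the subspaces $W\cap V^\perp$ with $V\subset W\in\mathcal L$. Choose the resulting function $\chi_V$ with support so small that the products $\chi_V(z')g(z_V)$ still vanish near every $W$ not containing $V$. These products belong to $\mathcal T$. Hence
$$\tilde h_{k,R}(z)=\chi_V(z'/R)\,g_{k,R}(z_V)$$
belongs to $\mathcal C$ and vanishes near the predecessors of $V$.

Since $\dim V^\perp\le3$, Lemma 3 gives an operator $E$ in $z'$ which is Neumann for $\mathcal P_V$ and has $E1=1$. (If $V=\mathbb R^p$, take $E=\chi_V=1$.) Near $V$, $E\tilde h_{k,R}=g_{k,R}$. Thus
$$F_R-\sum_ka_kE\tilde h_{k,R}$$
lies in $\mathcal C$ and vanishes near $V$ and its predecessors.

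It remains to put the subtracted terms in the required form. Let $w$ be the product of the $q_P$ with $P\notin\mathcal P_V$, and let $L$ exceed the order of $E$ by two. Write
$$a_kE\tilde h_{k,R}=(a_kEw^L)(w^{-L}\tilde h_{k,R}).$$
The operator $a_kEw^L$ is Neumann for $\mathcal P_V$. It is Neumann for the other projections because its coefficients are divisible by $w^2$. For those projections, $|Pz|/R$ is bounded away from zero on the support of $\tilde h_{k,R}$. So $w^{-L}\tilde h_{k,R}$ satisfies the stated bounds for large $R$. The representation also shows that the remainder is Neumann. ∎

The prior can now be constructed. For large $R$ set
$$\omega(z)=(1+|z|/R)^{-5},\qquad F(z)=(1-2^{-5})\sum_{j\ge0}2^{-5j}\chi\Big(\frac z{2^jR}\Big).$$
Then $C^{-1}\omega\le F\le C\omega$, and the first and second derivatives of $F$ are bounded by $C\omega/R$. For some $\delta>0$, $X_PF$ vanishes where $|Pz|\le\delta R$. Therefore $|X_PF|\le C|q_P|\omega/R$ everywhere. By telescoping,
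$$F(z)=1-\sum_{j\ge0}\beta_j\,\psi\Big(\frac z{2^jR}\Big),\qquad\beta_j=1-2^{-5(j+1)}.$$

Let $K$ be a real even Schwartz function whose Fourier transform equals 1 near the origin and vanishes outside the unit ball. Define
$$f=1-\sum_{j\ge0}\beta_j\sum_lE_l(K*h_{l,2^jR}). \tag{5.3}$$

The function $K$ has integral 1, and all its other moments vanish. By Taylor's formula and Lemma 5, every derivative of $K*h_{l,R}-h_{l,R}$ is uniformly $O(R^{-m})$ for every $m$. For $|z|>2CR$ it is also $O(R^{C+p}|z|^{-m})$ for every $m$. Hence every Schwartz seminorm of this difference is $O(1/R)$. Summing over $j$ gives
$$f=F-\sum_lE_le_l,$$
where every Schwartz seminorm of each $e_l$ is $O(1/R)$. Since the $E_l$ are Neumann operators and $(1+|z|)^{-5}\le\omega$, it follows for large $R$ that
$$C^{-1}\omega\le f\le C\omega,\qquad|\nabla f|+\|\nabla^2f\|\le C\omega/R,\qquad|X_Pf|\le C|q_P|\omega/R. \tag{5.4}$$
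Thus (2.2) holds once $R$ is large enough.

The series (5.3) converges boundedly and pointwise, and operators do not enlarge the support of a Fourier transform. So the Fourier transform of $f$ is supported in the unit ball. Choose a real even Schwartz function $K_0$ whose Fourier transform equals $\exp(\sigma_0^2|\xi|^2/2)$ near that ball, and put $\pi=K_0*f$. Convolving $\pi$ with the density of $Z-v$ returns $f$.

Finally, $\int K_0=1$ and $\omega(z-y)\le(1+|y|)^5\omega(z)$. By (5.4),
$$|\pi(z)-f(z)|\le\frac{C\omega(z)}R\int|K_0(y)|\,|y|\,(1+|y|)^5\,dy.$$
For large $R$ the smooth function $\pi$ therefore lies between two positive multiples of $\omega$, which is integrable because $p\le4$. Dividing $\pi$ and $f$ by $\int\pi$ gives the required prior. This proves Theorem 2, and with it Theorems 1′ and 1.
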